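\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\W}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\title{A Polynomial Free Lunch for Large Kronecker Powers of $\eps$-Copies of the Walsh--Hadamard Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ailon and Yehuda asked how many planar rotations are needed to compute $M=(\Id+\eps F)/\sqrt{1+\eps^2}$, where $F$ is a skew-symmetric orthogonal matrix of order $n$ and high entropy. They proved a lower bound of $\Omega(\eps n\log n)$, and conjectured that a small $\eps$ saves only a factor of $O(\log\eps^{-1})$.

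We show that for Kronecker powers the linear dependence on $\eps$ is essentially correct. Let $F$ be the skew-symmetric doubling of the Walsh--Hadamard matrix of order $N$, where $N$ is a power of $4$ that is large enough in terms of $\eps$. For $t\ge\eps^{-2}$, the exact in-place rotation complexity of $M^{\otimes t}$ is $\eps^{1-o(1)}n\log n$, where now $n=(2N)^t$. Per factor, this is polynomially below the $\sqrt\eps$ lower bound recently proved for a single copy. For every small $\eps$ we also construct skew-symmetric orthogonal matrices $F$, depending on $\eps$, for which a single copy $M$ is cheaper than $F$ by a factor of $\eps^{-1/50}$. The conjecture for a single copy of the Fourier transform itself remains open.
\end{abstract}

\section{Introduction}

For $N=2^\ell$, the normalized Walsh--Hadamard transform is the matrix $H=H_N$ with entries $N^{-1/2}(-1)^{\langle x,y\rangle}$, $x,y\in\Ft^\ell$. It is the Fourier transform of the group $\Ft^\ell$, and the FFT computes it with $O(N\log N)$ orthogonal operations on pairs of coordinates. Ailon \cite{A13} proved that this is optimal for orthogonal operations, and later \cite{A16} that condition number $\kappa$ allows a speedup of at most $O(\kappa)$. For unrestricted linear circuits, OpenAI recently broke the $N\log N$ barrier \cite{O1} and then showed that the correct exponent of the logarithm is $1/2$ \cite{O2}; see \cite[Section 14.3]{Ye} for an account.

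Ailon and Yehuda \cite{AY} proposed a problem between these two settings. The algorithm must be orthogonal, or almost so, but the transform appears in the output only with a small amplitude $\eps$. For matrices of order $n$ they proved a lower bound of $\Omega(\eps n\log n)$. They conjectured $\Omega(n\log n/\log\eps^{-1})$, on the principle that reducing $\eps$ should not be a ``free lunch''. They proved this for symmetric perturbations and singled out the skew-symmetric case as the main open problem (see also \cite{A19}). For its Walsh--Hadamard instance, the best lower bounds are $\Omega(\sqrt\eps\,n\log n)$ \cite{A26} and $\Omega(n\sqrt{\log n})$ \cite{O2}.

This paper gives orthogonal algorithms that save a power of $\eps$. The fast circuits cited above do not do this, because they use non-orthogonal gates.

\subsection{Computational Model and the Entropy Method}

We use the orthogonal model of \cite{AY}. For $M\in SO(n)$, let $\rot(M)$ be the least number of planar rotations, each acting on two of the $n$ coordinates, whose product is exactly $M$. There is no extra memory. Conjugating $M$ by a signed permutation matrix does not change $\rot(M)$. We write $\log$ for the base $2$ logarithm, $\iota=\sqrt{-1}$, and
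\[
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=ZX=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The same matrices acting on the $j$'th factor of $(\C^2)^{\otimes k}$ are $X_j,Z_j,Y_j$.

The entropy of an orthogonal matrix $V$ of order $n$ is $\Phi(V)=-\sum_{i,j}V_{ij}^2\log V_{ij}^2$. The normalized entropy $\phi(V)=\Phi(V)/n$ satisfies $\phi(V\otimes V')=\phi(V)+\phi(V')$. A rotation changes $\Phi$ by at most $2$ \cite{A13}. Applying an algorithm for $M$ to the columns of $V$ gives the following bound.

\begin{lem}[From \cite{A13,A19}]\label{lem:ent}
For $M\in SO(n)$ and orthogonal $V$, $\ \rot(M)\ge\frac n2\,(\phi(MV)-\phi(V))$.
\end{lem}

\subsection{Our Contribution}

\begin{defn}
Let $F$ be skew-symmetric and orthogonal, and let $0<\eps\le1$. The \emph{$\eps$-copy} of $F$ is
\[
M_\eps(F)=\frac{\Id+\eps F}{\sqrt{1+\eps^2}}=e^{\alpha F},\qquad \alpha=\arctan\eps .
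\]
For $N$ a power of $4$, put $M_{\eps,N}=M_\eps(Y\otimes H_N)$.
\end{defn}

The matrix $M_{\eps,N}$, of order $2N$, is the one studied in \cite{A19,A26}. The linear lower bound extends easily to its Kronecker powers.

\begin{claim}\label{claim}
For $N\ge4$, $t\ge1$ and $n=(2N)^t$, we have $\rot(M_{\eps,N}^{\otimes t})\ge\frac15\,\eps\,n\log n$.
\end{claim}

Our main result is that this is nearly tight once $t\ge\eps^{-2}$.

\begin{thm}\label{thm:main}
There are absolute constants $c,s_0$ with the following property. Let $s=\min\{\eps^{-1},\sqrt t\}\ge s_0$, let $N\ge N_0(\eps)$ be a power of $4$, and let $n=(2N)^t$. Then
\[
\rot(M_{\eps,N}^{\otimes t})\le\frac{2^{c\sqrt{\log s\,\log\log s}}}{s}\;n\log n .
\]
In particular, for $t\ge\eps^{-2}$ and $N\ge N_0(\eps)$ we have $\rot(M_{\eps,N}^{\otimes t})=\eps^{1-o(1)}n\log n$ as $\eps\to0$.
\end{thm}

A Kronecker power of an $\eps$-copy need not be close to the identity. Our second result concerns a single $\eps$-copy, of a different matrix.

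\begin{thm}\label{thm:single}
For every sufficiently small $\eps>0$ there is an infinite family of skew-symmetric orthogonal matrices $F$ such that
\[
\rot(M_\eps(F))\le\eps^{1/50}\rot(F).
\]
The family depends on $\eps$ and is given by (\ref{eq:F}) below. Its members of order $n$ satisfy $\Phi(F)\ge c_\eps\,n\log n$, where $c_\eps>0$ depends on $\eps$.
\end{thm}

Neither theorem refutes the conjecture of \cite{AY} as stated. The first is about Kronecker powers, and in the second $c_\eps$ tends to $0$ with $\eps$.

\subsection{Significance of the Results}

\subsubsection*{Reason 1: The free lunch exists}

The main argument for the conjecture in \cite{AY} is that $Fx$ can be recovered from $x+\eps Fx$ in linear time. That argument applies to every $F$. Theorem~\ref{thm:single} shows that, for general $F$, the saving in the orthogonal model can be exponentially larger than $\log\eps^{-1}$.

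\subsubsection*{Reason 2: What a proof of the conjecture must look like}

Suppose a potential $\psi$ satisfies $\rot(M)\ge n\,\psi(M)$ and $\psi(M^{\otimes t})\ge t\,\psi(M)$ for all $n,t$ and all $M\in SO(n)$. The best bound obtainable from Lemma~\ref{lem:ent} is an example. Theorem~\ref{thm:main} gives $\psi(M_{\eps,N})\le\eps^{1-o(1)}\log N$ for $N\ge N_0(\eps)$. So no potential of this kind improves the exponent of $\eps$ in the bound of \cite{AY}.

On the other hand, \cite[Theorem 1.1]{A26} states that $\rot(M_{\eps,N})\ge\frac{N}{6}\sqrt{\sin\alpha}\,\log(2N)$. Computing $M_{\eps,N}^{\otimes t}$ one axis and one fiber at a time therefore takes $\Omega(\sqrt\eps\,n\log n)$ rotations, even with an optimal algorithm for $M_{\eps,N}$. For $t\ge\eps^{-2}$, Theorem~\ref{thm:main} beats this by a factor of $\eps^{-1/2+o(1)}$. Thus rotation complexity per coordinate is far from additive under Kronecker products, although entropy is additive.

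\subsubsection*{The method and its sources}

The main new step is Lemma~\ref{lem:sum}. It computes the average of $k$ transforms on different axes at the price of $k^{o(1)}$ transforms, using only contractions and losing only a factor $k^{o(1)}$ in amplitude. The closest earlier result we know is Alman's batch circuit for the adjacency matrix of the cube, presented in \cite[Lemma 15.2]{Ye}. It allows unrestricted coefficients, and it also reduces general sparse matrices to the cube, as we do in (\ref{eq:comm}).

Playing rank modulo $2$ against real rank goes back to Frankl and Wilson \cite{FW}, whose construction we use. Related ideas appear in index coding \cite{LS}, in catalytic computation \cite{HPR} and, as we understand it, in \cite{O1}. Interpolating on typical Hamming weights and leaving a low rank remainder is due to Alman and Williams \cite{AW}. Borrowing occupied memory and amortizing over copies are ideas from \cite{BCKLS,Pot}. Our rules for manipulating contractions are standard in quantum algorithms \cite{Sze,BCCKS,GSLW,MW}.

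\subsection{Proof of Claim~\ref{claim}}

We follow \cite{A19}. Put $V_\beta=e^{\beta\,Y\otimes H}$. Then $\phi(V_\beta)=h(\sin^2\beta)+\sin^2\beta\,\log N$, where $h$ is the binary entropy. At $\beta=\pi/4\pm\alpha/2$ we have $\sin^2\beta=(1\pm\sin\alpha)/2$, so the two values of $h$ agree. Lemma~\ref{lem:ent} with $V=V_{\pi/4-\alpha/2}^{\otimes t}$ gives
\[
\rot(M_{\eps,N}^{\otimes t})\ge\tfrac12\,n\,t\sin\alpha\,\log N .
\]
Finally, $\sin\alpha\ge\eps/\sqrt2$ and $t\log N\ge\frac23\log n$. \qed

\subsection{Programs that Query a Quadratic Form}

Both theorems are proved in an auxiliary model that does not depend on $N$. Fix $k$, and let $Q(v)=\sum_{i\le j}c_{ij}v_iv_j$ range over the quadratic forms on $\Ft^k$. The polar form $Q(v,w)=Q(v+w)+Q(v)+Q(w)$ is bilinear and symmetric, and $Q(v,v)=0$.

A \emph{symbol} is a complex matrix whose entries are functions of $Q$. Identities and properties of symbols are understood to hold for every $Q$. The basic scalar symbols are
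\[
\chi_v=(-1)^{Q(v)}\quad(v\in\Ft^k),\qquad \chi_j=\chi_{e_j}\quad(j\in[k]).
\]
A \emph{query} is a symbol $\diag(1,\dots,1,\chi_v,1,\dots,1)$. A \emph{program} is a product of queries and of constant matrices, possibly rectangular, of spectral norm at most $1$. It is a \emph{unitary program} if these constant matrices are unitary. The \emph{price} of a symbol $T$ is
\[
\pr(T)=\inf\{\nu/B:\ B\text{ is a power of }2,\text{ and }\Id_B\otimes T\text{ has a program with }\nu\text{ queries}\}.
\]
The following standard facts are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:rules}
\begin{enumerate}
\item[(a)] We have $\pr(T^*)=\pr(T)$. Each of $\prod_iT_i$, $\bigoplus_iT_i$, and $\sum_i\lambda_iT_i$ with constants $\sum_i|\lambda_i|\le1$, has price at most $\sum_i\pr(T_i)$.
\item[(b)] Every program is the upper left block of a unitary program with the same number of queries.
\item[(c)] Let $T$ be Hermitian, and let $P$ be a complex polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$. Then $\pr(P(T))\le6d\pr(T)$.
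\end{enumerate}
\end{lem}

We now turn symbols into matrices. Let $N=2^\ell$ with $\ell$ even, and let $q_0(x)=x_1x_2+\dots+x_{\ell-1}x_\ell$ on $\Ft^\ell$. Each $\xi=(\xi_1,\dots,\xi_k)\in(\Ft^\ell)^k$ defines a quadratic form $Q_\xi(v)=q_0(\sum_jv_j\xi_j)$. Put
\[
T[N]=(\Id\otimes H^{\otimes k})\Big(\sum_\xi T(Q_\xi)\otimes e_\xi e_\xi^T\Big)(\Id\otimes H^{\otimes k}).
\]
The map $T\mapsto T[N]$ respects sums, products and direct sums, and sends a constant $C$ to $C\otimes\Id$.

The matrix $\chi_j[N]$ acts on the $j$'th factor of $(\C^N)^{\otimes k}$ as the symmetric matrix $K=H\diag((-1)^{q_0})H$. Summing over one pair of bits at a time gives $K_{x,y}=N^{-1/2}(-1)^{q_0(x+y)}$. Also $q_0(x+y)=q_0(x)+\langle x,\bar y\rangle+q_0(y)$, where $\bar y$ is $y$ with the two bits of each pair exchanged. Hence
\begin{equation}\label{eq:K}
K=E_1HE_2=E_2^THE_1^T\quad\text{for some signed permutation matrices }E_1,E_2 .
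\end{equation}

\begin{lem}\label{lem:realize}
Let $U$ be a real orthogonal symbol of order $a$, such that $U^T$ is conjugate to $U$ by a constant orthogonal matrix. Suppose $\pr(U/2)\le\mu a$ with $\mu\ge1$. Then for all sufficiently large $B$ and $N$, powers of $2$ and of $4$ respectively,
\[
\rot(\Id_B\otimes U[N])=O(\mu\,n\log N),\qquad n=BaN^k .
\]
The thresholds for $B$ and $N$ depend only on $U$, and the implied constant is absolute.
\end{lem}

\begin{proof}
The symbol $\hat U=\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$ is a Hermitian involution, and $\pr(\hat U/2)\le2\mu a$. The polynomial $3x-4x^3$ is bounded by $1$ on $[-1,1]$ and maps $\hat U/2$ to $\hat U$. So $\pr(U)\le36\mu a$.

By Lemma~\ref{lem:rules}(b), for some power of two $B_1$ there is a unitary program with $O(\mu aB_1)$ queries whose upper left block is $U_1=\Id_{B_1}\otimes U$. As $U_1$ is unitary, the program equals $U_1\oplus U'$ for some $U'$. Take three blocks of coordinates. Run this program on the first and third, and its inverse on the second and third. The result is $U_1\oplus U_1^T\oplus\Id$. A constant conjugation turns it into $U_1\oplus U_1\oplus\Id$.

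For large $B$, divide $B/2$ copies of $U$ into groups of $2B_1$. Treat the groups one after another, borrowing the third block from the other groups. This is legitimate because that block is returned unchanged. We obtain a unitary program for $\Id_{B/2}\otimes U$ with $O(\mu aB)$ queries.

Now apply $T\mapsto T[N]$. Call a unitary matrix acting on two complex coordinates a \emph{gate}. By the FFT, $\chi_1[N]$ takes at most $(\ell+1)N^k$ gates. For $v\ne0$, an invertible linear change of $\xi$ turns $\sum_jv_j\xi_j$ into $\xi_1$. Conjugation by $H^{\otimes k}$ takes the permutation matrix of a linear map to that of its inverse transpose. So $\chi_v[N]$ is conjugate to $\chi_1[N]$ by a permutation, and takes the same number of gates.

The queries thus cost $O(\mu n\ell)$ gates in total. The constant matrices cost $O_U(n)$ gates, which is absorbed for large $\ell$. Finally, separate real and imaginary parts. Each gate becomes an element of $SO(4)$, a product of at most six planar rotations. Since $U[N]$ is real, the matrix computed becomes $\Id_B\otimes U[N]$.
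\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $k\ge4$, let $p\ge2$ be the least power of two with $p^{p^2-1}\ge k$, and put $r=r(k)=p^{3p}$. Since $\log k\le p^2\log p=O(\log k)$,
\begin{equation}\label{eq:r}
2^{\sqrt{\log k}}\le r\le2^{O(\sqrt{\log k\,\log\log k})}.
\end{equation}

\begin{lem}[After \cite{FW}]\label{lem:fw}
There are $u_j\in\{0,1\}^r$ and $x_j,y_j\in[-1,1]^r$, $j\in[k]$, such that $\langle u_j,u_j\rangle$ is odd and $\langle x_j,y_j\rangle=1$ for all $j$, and for all $i\ne j$ either $\langle u_i,u_j\rangle$ is even or $\langle x_i,y_j\rangle=0$.
\end{lem}

\begin{proof}
Identify $[k]$ with distinct words of length $p^2-1$ over $[p]$. Let $a(i,j)$ be the number of positions where the words $i$ and $j$ agree.

Give $u_j$ one coordinate for each assignment of letters to $p-1$ positions, equal to $1$ if the word $j$ extends that assignment. Then $\langle u_i,u_j\rangle=\binom{a(i,j)}{p-1}$. By Lucas' theorem this is odd exactly when $p$ divides $a(i,j)+1$. So it is odd for $i=j$. If it is odd for $i\neq j$, then $a(i,j)+1=bp$ for some $b\in[p-1]$.

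For $b\in[p-1]$, let $z_j$ be the indicator vector of the (position, letter) pairs of the word $j$, and put
\[
x_j^{(b)}=\frac1{p^2-bp}\Big(z_j-\frac{bp-1}{p^2-1}\mathbf 1\Big),\qquad\text{so that}\qquad \langle x_i^{(b)},z_j\rangle=\frac{a(i,j)+1-bp}{p^2-bp}.
\]
All entries lie in $[-1,1]$. Take $x_j=\bigotimes_bx_j^{(b)}$ and $y_j=z_j^{\otimes(p-1)}$. All dimensions are at most $p^{3(p-1)}$, and we pad with zeros.
\end{proof}

Let $A=\sum_jX_j$ be the adjacency matrix of the $k$-cube, and let $A_\chi=\sum_j\chi_jX_j$. Treating the terms of $A_\chi$ separately takes $k2^k$ queries.

\begin{lem}\label{lem:sum}
$\pr\big(A_\chi/(rk)\big)\le16r^22^k$.
\end{lem}

\begin{proof}
Consider the space with basis indexed by $(v_1,\dots,v_r,w_1,\dots,w_r)\in(\Ft^k)^{2r}$. Let $\tau_j$ be the permutation that adds $u_{j,b}\,e_j$ to $v_b$ for every $b\in[r]$. Let $\sigma_j$ do the same to the $w_b$. These are commuting involutions. Define diagonal symbols by their entries:
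\[
O_1=(-1)^{\sum_bQ(v_b,w_b)},\qquad O_2=(-1)^{\sum_bQ(w_b)},\qquad \zeta_j=(-1)^{\sum_bu_{j,b}Q(e_j,w_b)} .
\]
Then $O_1$ takes $3r$ queries per coordinate, and $O_2$ takes $r$. By bilinearity of the polar form, and because $u_j$ has odd weight,
\[
\tilde\tau_j:=O_1\tau_jO_1=\tau_j\zeta_j,\qquad \tilde\sigma_j:=O_2\sigma_jO_2=\chi_j\sigma_j\zeta_j .
\]
Each $\zeta_i$ commutes with each $\tau_j$, and
\[
\zeta_i\sigma_j=(-1)^{\langle u_i,u_j\rangle Q(e_i,e_j)}\sigma_j\zeta_i .
\]
Since $Q(e_j,e_j)=0$, it follows that
\begin{equation}\label{eq:rel}
\tilde\tau_j\tilde\sigma_j=\tilde\sigma_j\tilde\tau_j=\chi_j\tau_j\sigma_j,\qquad\text{and}\qquad \tilde\tau_i\tilde\sigma_j=\tilde\sigma_j\tilde\tau_i\ \text{ if }\langle u_i,u_j\rangle\text{ is even}.
\end{equation}

Tensor the space with $\C^{2^k}$, which carries the symmetric, pairwise anticommuting involutions $\Gamma_j=Z_1\cdots Z_{j-1}X_j$. For $b\in[r]$ put
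\[
S_b=O_1\Big(\frac1{\sqrt k}\sum_ix_{i,b}\,\Gamma_i\tau_i\Big)O_1,\qquad T_b=O_2\Big(\frac1{\sqrt k}\sum_jy_{j,b}\,\Gamma_j\sigma_j\Big)O_2 .
\]
The matrices in parentheses are constant and symmetric. By anticommutation their squares are $k^{-1}\sum_ix_{i,b}^2\,\Id$ and $k^{-1}\sum_jy_{j,b}^2\,\Id$, so their norms are at most $1$. Hence $S_b$ and $T_b$ are programs, with $6r$ and $2r$ queries per coordinate. Now
\[
\frac1{2r}\sum_{b=1}^r(S_bT_b+T_bS_b)=\frac1{2rk}\sum_{i,j}\langle x_i,y_j\rangle\big(\Gamma_i\Gamma_j\,\tilde\tau_i\tilde\sigma_j+\Gamma_j\Gamma_i\,\tilde\sigma_j\tilde\tau_i\big).
\]
Let $i\ne j$. If $\langle u_i,u_j\rangle$ is odd, the coefficient $\langle x_i,y_j\rangle$ vanishes. If it is even, the two terms in parentheses cancel by (\ref{eq:rel}). So the right side equals $\frac1{rk}\sum_j\chi_j\tau_j\sigma_j$. By Lemma~\ref{lem:rules}(a), its price is at most $2r\cdot8r$ per coordinate.

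The permutations $\tau_j\sigma_j$ generate a free action of $\Ft^k$ on the $2^k4^{kr}$ coordinates. Sorting the coordinates by orbits turns $\sum_j\chi_j\tau_j\sigma_j$ into $\Id_{4^{kr}}\otimes A_\chi$. The lemma follows.
\end{proof}

Next we pass from $A_\chi$ to its exponential. A polynomial gives the exact value on most of the spectrum, and the remainder is computed on a small set of coordinates.

\begin{lem}\label{lem:exp}
If $k$ exceeds an absolute constant and $0\le\alpha\le k^{-1/2}$, then $\pr\big(\frac12e^{\iota\alpha A_\chi}\big)=O(r^3\sqrt k\,2^k)$.
\end{lem}

\begin{proof}
Let $\Delta$ be the diagonal symbol with entries $\prod_j\chi_j^{z_j}$, $z\in\{0,1\}^k$. Then $\Delta^2=\Id$ and $A_\chi=\Delta A\Delta$. The eigenvalues of $A$ are $-k,-k+2,\dots,k$. Put
\[
L=rk,\qquad d=\lceil8r\sqrt k\rceil,\qquad w=\lceil2\sqrt{k\ln k}\rceil .
\]
By (\ref{eq:r}), $w\ln L=o(d)$. So for large $k$,
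\begin{equation}\label{eq:small}
w\le d,\qquad w<k,\qquad 2L^{3w}e^{-d}\le1/k .
\end{equation}
By Lemmas~\ref{lem:rules}(c) and~\ref{lem:sum},
\begin{equation}\label{eq:poly}
\pr(f(A_\chi))=O(r^3\sqrt k\,2^k)\quad\text{for polynomials $f$ with $\deg f\le d$ and $|f|\le1$ on $[-L,L]$.}
\end{equation}

\emph{The typical eigenvalues.} Let $P_0$ be the Taylor polynomial of $e^{\iota\alpha x}$ of degree $d-1$. Its error on $[-L,L]$ is at most $(\alpha L)^d/d!\le(e/8)^d\le e^{-d}$. Let $\Lambda$ be the set of eigenvalues $\lambda$ with $|\lambda|<w$, so $|\Lambda|\le w$. Let $P_1$ be the Lagrange interpolant of $e^{\iota\alpha x}-P_0(x)$ on $\Lambda$. The nodes are at least $2$ apart, so $|P_1|\le wL^{w-1}e^{-d}\le L^we^{-d}$ on $[-L,L]$.

Put $P=P_0+P_1$ and $\rho(x)=e^{\iota\alpha x}-P(x)$. Then $\rho$ vanishes on $\Lambda$. On $[-L,L]$ we have $|\rho|\le2L^we^{-d}$, and therefore $|P|\le3/2$.

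Let $f(x)=\prod_{\lambda\in\Lambda}\frac{x-\lambda}{2L}$. Then $|f|\le1$ on $[-L,L]$, and $|f|\ge L^{-w}$ at the eigenvalues outside $\Lambda$. Define $g=\rho/f^2$ at those eigenvalues and $g=0$ on $\Lambda$. By (\ref{eq:small}),
\[
\rho(A)=f(A)g(A)f(A),\qquad\|g(A)\|\le1/k .
\]

\emph{The other eigenvalues.} Let $\Pi$ be the spectral projection of $A$ for the eigenvalues outside $\Lambda$. The characters of the cube are an eigenbasis of $A$. So every diagonal entry of $\Pi$ equals the probability $\gamma$ that a sum of $k$ random signs has absolute value at least $w$. By Hoeffding's inequality, $\gamma\le2k^{-2}$.

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. Consider independent positive semidefinite operators of norm at most $\gamma$ on a space of dimension $D$, whose sum has expectation $\eta\,\Id$. Then the sum has an eigenvalue below $\eta/2$ with probability at most $De^{-\eta/(8\gamma)}$.

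Put each $z\in\{0,1\}^k$ in a set $\mathcal S$ independently with probability $\eta=k^{-1/2}$. Apply the bound to $\sum_{z\in\mathcal S}\Pi e_ze_z^T\Pi$ on the range of $\Pi$. The failure probability is at most $2^ke^{-k^{3/2}/16}<1/2$. Together with Markov's inequality, this gives a set with $|\mathcal S|\le2\eta2^k$ whose coordinate restriction matrix $S$ satisfies $\|Sx\|^2\ge\frac\eta2\|x\|^2$ on the range of $\Pi$.

The pseudoinverse $V$ of $S\Pi$ then satisfies $VS\Pi=\Pi$ and $\|V\|^2\le2\sqrt k$. So $C=2V^Tg(A)V$ has norm at most $4/\sqrt k\le1$. Since $f(A)=\Pi f(A)$, we have $2\rho(A)=f(A)S^TCSf(A)$. Conjugating by $\Delta$ gives
\[
2\rho(A_\chi)=f(A_\chi)\,S^T\Delta_{\mathcal S}\,C\,\Delta_{\mathcal S}\,S\,f(A_\chi),
\]
where $\Delta_{\mathcal S}$ is the restriction of $\Delta$ to $\mathcal S$. This restriction takes at most $k|\mathcal S|\le2\sqrt k\,2^k$ queries. Hence, by (\ref{eq:poly}), both $2\rho(A_\chi)$ and $\frac23P(A_\chi)$ have price $O(r^3\sqrt k\,2^k)$. The same is true of
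\[
\tfrac12e^{\iota\alpha A_\chi}=\tfrac34\cdot\tfrac23P(A_\chi)+\tfrac14\cdot2\rho(A_\chi).\qedhere
\]
\end{proof}

We can now finish the proof of the theorem. Let $k_0=\lfloor s^2/2\rfloor$. Since $t\ge2k_0$, we can split the $t$ factors into at least two groups, each of size between $k_0$ and $2k_0$. Consider a group of size $k$. Then $\alpha\le\eps\le1/s\le k^{-1/2}$.

The real orthogonal symbol $U=\exp(\alpha\sum_j\chi_jY_j)$ is conjugate to $e^{\iota\alpha A_\chi}$ by $\diag(1,\iota)^{\otimes k}$, and to $U^T$ by $Z^{\otimes k}$. By Lemma~\ref{lem:exp}, Lemma~\ref{lem:realize} applies with $\mu=O(r^3\sqrt k)$. Up to the order of the coordinates, $U[N]=(e^{\alpha Y\otimes K})^{\otimes k}$. By (\ref{eq:K}), $e^{\alpha Y\otimes K}$ is conjugate to $M_{\eps,N}$ by the signed permutation $\diag(E_1,E_2^T)$.

Applying the factors of this group therefore amounts to computing $\Id_B\otimes U[N]$ with $B=(2N)^{t-k}\ge2N$. For a given $\eps$ only finitely many $k$ occur, so both thresholds of Lemma~\ref{lem:realize} are met once $N\ge N_0(\eps)$. The group costs $O(r^3s\,n\log N)$ rotations. There are $O(t/s^2)$ groups, and $t\log N\le\log n$. The theorem follows from (\ref{eq:r}), and its last sentence from Claim~\ref{claim}. \qed

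\subsection{Proof of Theorem~\ref{thm:single}}

Let $s$ be the largest power of two with $s^{49}\le1/\eps$, and put $m=s^4$ and $q=s^6$. For $S\subseteq[q]$, let $H^S$ act on $(\mathbb R^N)^{\otimes q}$ as $H$ on the factors in $S$ and as the identity on the others. Let $G=\Id_q-\frac2q\mathbf 1\mathbf 1^T$. Define a $q\times q$ block matrix $R$, and then $F$, by
\begin{equation}\label{eq:F}
R_{l,l'}=G_{l,l'}\,H^{\{l\}}H^{\{l'\}},\qquad F=\Id_B\otimes Y\otimes R^{\otimes m}.
\end{equation}
Here $B=B(\eps)$ is a large power of $2$, and $N$ ranges over the sufficiently large powers of $4$. The matrix $R$ is orthogonally conjugate to $G\otimes\Id$, so it is symmetric and orthogonal. Hence $F$ is skew-symmetric and orthogonal. Let $n$ be its order.

\paragraph{The lower bound for $F$.}
Fix sets $S_1,\dots,S_q\subseteq[q]$. For an orthogonal $q\times q$ matrix $\Psi$, let $V_\Psi$ have blocks $\Psi_{l,l'}H^{\{l\}}H^{S_{l'}}$. Then $V_\Psi$ is orthogonal and $RV_\Psi=V_{G\Psi}$. A row of $H^S$ has $N^{|S|}$ nonzero entries of equal magnitude, so
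\begin{equation}\label{eq:phi}
\phi(V_\Psi)=\phi(\Psi)+\frac{\log N}q\sum_{l,l'}\Psi_{l,l'}^2\,\big|S_{l'}\triangle\{l\}\big| .
\end{equation}
The choice $S_l=\{l\}$, $\Psi=G$ gives $\phi(R)\ge8(q-1)q^{-2}\log N$. Since $\log n=mq\log N+O_\eps(1)$, we get $\Phi(F)\ge q^{-2}n\log n$ for large $N$.

Now let $\Psi$ be the Kronecker power of $\frac12\mathbf 1\mathbf 1^T-\Id_4$ that has order $q$. Its entries are $\pm q^{-1/2}$ and its columns sum to $1$, so $(G\Psi)_{l,l'}=\Psi_{l,l'}-2/q$. Take $S_{l'}=\{l:\Psi_{l,l'}>0\}$. Then $|S_{l'}\triangle\{l\}|=|S_{l'}|-\sqrt q\,\Psi_{l,l'}$. The columns of $\Psi$ and $G\Psi$ are unit vectors. So replacing $\Psi$ by $G\Psi$, with the same sets, increases the contribution of each column $l'$ to the sum in (\ref{eq:phi}) by
\[
\sum_l\Big(\frac4{q^2}-\frac4q\Psi_{l,l'}\Big)\big(-\sqrt q\,\Psi_{l,l'}\big)=\frac4{\sqrt q}-\frac4{q^{3/2}}\ge\frac3{\sqrt q}.
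\]
Thus $\phi(RV_\Psi)-\phi(V_\Psi)\ge3q^{-1/2}\log N-\log q\ge2q^{-1/2}\log N$ for large $N$. Lemma~\ref{lem:ent} with $V=\Id_{2B}\otimes V_\Psi^{\otimes m}$ gives
\begin{equation}\label{eq:low}
\rot(F)\ge mq^{-1/2}\,n\log N=s\,n\log N .
\end{equation}

\paragraph{A short formula for $G^{\otimes m}$.}
For $b=0,1,2$, let $\W_b$ be the set of words in $([q]\cup\{*\})^m$ with exactly $b$ blanks $*$. For $b=1,2$, let $\partial_b:\C^{\W_{b-1}}\to\C^{\W_b}$ send a word to $q^{-1/2}$ times the sum of the words obtained by blanking one more letter. The part of $\partial_b$ that blanks a given position has norm at most $1$. Each output coordinate is reached by $b$ of these $m$ parts. So $\|\partial_b\|\le\sqrt{2m}$ by Cauchy--Schwarz.

Let $P_i$ be the projection $\frac1q\mathbf 1\mathbf 1^T$ acting on position $i$, and let $\Sigma=\sum_iP_i$ on $\C^{\W_0}$. Then $\partial_1^T\partial_1=\Sigma$ and $G^{\otimes m}=(-1)^\Sigma$. Put
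\[
g(0)=g(1)=0,\qquad g(x)=\frac{(-1)^x-1+2x}{2x(x-1)}\in[0,1]\quad(x=2,3,\dots).
\]
Let $C$ act on the words of $\W_2$ with blanks at $\{i,i'\}$ as $g(2+\sum_{i''\ne i,i'}P_{i''})$. Then $\|C\|\le1$. Two blanks can be made in two orders, so
\[
\partial_1^T\partial_2^TC\partial_2\partial_1=4\sum_{i<i'}P_iP_{i'}\,g(\Sigma)=2\Sigma(\Sigma-\Id)g(\Sigma).
\]
Checking each eigenvalue of $\Sigma$ gives
\begin{equation}\label{eq:G}
G^{\otimes m}=\Id-2\partial_1^T\partial_1+\partial_1^T\partial_2^TC\partial_2\partial_1 .
\end{equation}

\paragraph{The upper bound for $M_\eps(F)$.}
Use symbols with $k=mq=s^{10}$, indexing $[k]$ by pairs $j=(i,l)\in[m]\times[q]$, and let $r=r(k)$. Let $\Delta_b$ be the diagonal symbol on $\W_b$ whose entry at the word $z$ is $\prod_{i:z_i\ne*}\chi_{(i,z_i)}$. Put
\[
D_b=\Delta_b\partial_b\Delta_{b-1},\qquad T=\Delta_0G^{\otimes m}\Delta_0,\qquad\lambda=rk\sqrt{2m}.
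\]

We first bound the price of $D_b/\lambda$. We have $D_b=\sum_j\chi_jB_j$, where $B_{(i,l)}$ is the part of $\partial_b$ that blanks the letter $l$ at position $i$. For any signs $\omega\in\{\pm1\}^k$, the symbol $\sum_j\omega_j\chi_jB_j$ is $D_b$ multiplied on both sides by constant diagonal sign matrices. These are $\Delta_b$ and $\Delta_{b-1}$ with $\omega$ in place of $\chi$. In the same way $\|\sum_j\omega_jB_j\|=\|\partial_b\|$, so the constant matrix $E=(2m)^{-1/2}\sum_jB_j\otimes Z_j$ has norm at most $1$. Now
\begin{equation}\label{eq:comm}
\frac12\,E\Big(\Id\otimes\frac{A_\chi}{rk}\Big)-\frac12\Big(\Id\otimes\frac{A_\chi}{rk}\Big)E=\frac1\lambda\sum_j\chi_jB_j\otimes Y_j .
\end{equation}
In a joint eigenbasis of the $Y_j$, the right side is $\bigoplus_\omega\frac\iota\lambda\sum_j\omega_j\chi_jB_j$. Up to constant unitary factors, this is $2^k$ copies of $D_b/\lambda$. By Lemma~\ref{lem:sum},
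\[
\pr(D_b/\lambda)\le16r^2(|\W_{b-1}|+|\W_b|)\le32r^2q^m .
\]

The set $\W_2$ is small enough to treat directly: $\pr(\Delta_2C\Delta_2)\le2m|\W_2|\le m^3q^{m-2}=q^m$. By (\ref{eq:G}),
\[
T=\Id-2D_1^TD_1+D_1^TD_2^T(\Delta_2C\Delta_2)D_2D_1 .
\]
So Lemma~\ref{lem:rules}(a) gives $\pr(T/(4\lambda^4))=O(r^2q^m)$.

By (\ref{eq:r}), $r=s^{o(1)}$. Hence $4\lambda^4=16r^4s^{48}\le1/\eps$ for small $\eps$, and so $4\lambda^4\sin\alpha\le1$. Consider the real orthogonal symbol $U=\cos\alpha\,\Id+\sin\alpha\,Y\otimes T$. Lemma~\ref{lem:rules}(a) gives $\pr(U/2)=O(r^2q^m)$, and $U$ is conjugate to $U^T$ by $Z\otimes\Id$.

Up to the order of the coordinates, $T[N]=\tilde R^{\otimes m}$, where $\tilde R$ is defined like $R$ with $K$ in place of $H$. By (\ref{eq:K}), $\tilde R$ is conjugate to $R$ by a block diagonal signed permutation, whose $l$'th block acts as $E_1$ on factor $l$ and as $E_2^T$ on the other factors. Therefore Lemma~\ref{lem:realize} gives
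\[
\rot(M_\eps(F))=O(r^2\,n\log N).
\]
By (\ref{eq:low}), $\rot(M_\eps(F))/\rot(F)=O(r^2/s)=\eps^{1/49-o(1)}$. This is at most $\eps^{1/50}$ for small $\eps$. \qed

\section{The Single Fourier Copy: The Remaining Open Problem}

For fixed $\eps$ and large $N$, we do not know whether $\rot(M_{\eps,N})$ is closer to $\sqrt\eps\,N\log N$ or to $N\log N/\log\eps^{-1}$. Our method gives nothing here. One query is a complete transform of order $N$, and Lemma~\ref{lem:sum} makes at least one query per coordinate. It gains only by sharing these queries among many axes.

Two smaller questions are also open. One is the best exponent in Theorem~\ref{thm:single}, which we did not optimize. The other is whether Theorem~\ref{thm:main} holds for the cyclic DFT. Our proof uses characteristic two in both Lemma~\ref{lem:fw} and (\ref{eq:rel}).

\appendix

\section{Programs Are Closed Under Averages, Dilations and Bounded Polynomials}\label{app}

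We prove Lemma~\ref{lem:rules}, following \cite{Sze,GSLW,MW}.

(a) The adjoint of a program is a program. Given several symbols, pass to the largest of their values of $B$, which all the others divide. Products are then immediate. Direct sums follow from $T\oplus T'=(T\oplus\Id)(\Id\oplus T')$. For nonzero $\lambda_i$, the sum $\sum_i\lambda_iT_i$ is $\bigoplus_iT_i$ multiplied on the left by the block row $(\lambda_i|\lambda_i|^{-1/2}\Id)_i$ and on the right by the block column $(|\lambda_i|^{1/2}\Id)_i$. Both have norm at most $1$.

(b) Pad all factors to a common square size, the constant matrices with zeros and the queries with an identity block. Replace each constant matrix $C$ by the unitary matrix
\[
\begin{pmatrix}C&(\Id-CC^*)^{1/2}\\(\Id-C^*C)^{1/2}&-C^*\end{pmatrix},
\]
using a new second block of coordinates each time. Each new block is touched only once, so the original product is an upper left block of the new one.

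(c) Suppose $T'=\Id_B\otimes T$ has a program with $\nu$ queries. By (b), $T'=E_0^*W_0E_0$ for a unitary program $W_0$ and a constant isometry $E_0$. Put
\[
W_1=\begin{pmatrix}0&W_0\\W_0^*&0\end{pmatrix},\qquad E=\frac1{\sqrt2}\begin{pmatrix}E_0\\E_0\end{pmatrix},\qquad W=(2EE^*-\Id)W_1 .
\]
Then $W$ is a unitary program with $2\nu$ queries. Since $E^*W_1E=T'$, we have $WE=2ET'-W_1E$, while $W^{-1}E=W_1E$. So $\frac12(W+W^{-1})E=ET'$. It follows that
\[
P(T')=E^*W^{-d}f(W)E,\qquad f(z)=z^dP\Big(\frac{z+z^{-1}}2\Big).
\]
The polynomial $f$ has degree at most $2d$, and $|f|\le1$ on the unit circle. By the Fej\'er--Riesz theorem, there is a polynomial $\tilde f$ of degree at most $2d$ such that $v(z)=(f(z),\tilde f(z))^T$ is a unit vector on the circle.

Write $v(z)=\sum_{i\le e}v_iz^i$ with $v_e\ne0$. If $e\ge1$, the coefficient of $z^e$ in $\|v(z)\|^2=1$ shows that $v_0\perp v_e$. Choose a unitary $2\times2$ matrix $C$ whose first column is parallel to $v_e$. Then $v(z)=C\diag(z,1)v'(z)$, where $v'$ is a polynomial of smaller degree and is again a unit vector on the circle. Repeat until the degree is $0$, and substitute $W$ for $z$. This writes $f(W)$ as a program with at most $2d$ uses of $W$. Together with $W^{-d}$, the symbol $P(T')=\Id_B\otimes P(T)$ takes at most $6d\nu$ queries. \qed

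\end{document}
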